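# The Limits of Belady's Rule for Caching with Dual Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In read-write caching, one pays for reading an item that is not cached and for writing an item that is. Dasgupta, Kumar, and Sarlós solved the offline problem by minimum-cost flow, and observed that two natural extensions of Belady's rule are not optimal. We determine how well any such extension can do, for unit-size items.

Call a policy *Belady-style* if it knows each item's next read and the writes to it before that read. With equal read costs, the best ratio of such a policy, in the worst case over the cache size $k$ and the write cost, is exactly $\varphi=(1+\sqrt5)/2$ deterministically and $4/3$ with randomization. The lower bounds persist if the policy also knows every future read and sees all writes $o(k)$ distinct items ahead.

With $\ell\ge2$ distinct read costs, the best worst-case ratio of a deterministic Belady-style policy is exactly $\ell$. With arbitrary read costs and all reads known, the best worst-case deterministic ratio is exactly $2$.

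## 1. INTRODUCTION

Optimal classical caching needs very little foresight. Belady's rule [4] looks only at the next read of each cached item and evicts the item whose next read is furthest. This makes the rule a convenient benchmark, and it tells a learned cache what to predict.

Dasgupta, Kumar, and Sarlós [5] introduced *read-write caching* (rw-caching) to model items that change while they are cached. They tried two extensions of Belady's rule, called (P1) and (P2), which also count the writes to an item before its next read. Neither is optimal. They therefore turned to minimum-cost flow, and asked for an optimal algorithm that avoids it. Their examples raise three questions:

(i) Can a cleverer rule with the same information be optimal, or nearly so?

(ii) Does it help to know all future reads?

(iii) How far ahead must a policy see the writes?

**Our contributions.** We call a policy *Belady-style* if it knows, for every item, its next read and the writes to it before that read. We call it *read-aware* if it also knows all future reads. The table gives the best possible ratio, as a supremum over cache sizes and cost values. All items have unit size.

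| Read costs | Policy | Deterministic | Randomized |
|---|---|---|---|
| equal | Belady-style | $\varphi$ | $4/3$ |
| equal | read-aware | $\varphi$ | $4/3$ |
| $\ell\ge2$ values | Belady-style | $\ell$ | not determined here |
| arbitrary | read-aware | $2$ | between $4/3$ and $2$ |

For read cost $1$, we find the best ratio for every write cost $w$ as $k\to\infty$. It is attained by Belady's rule behind an admission filter. The deterministic filter turns an item away when its pending writes cost more than $1/\varphi\approx0.618$, even if the cache has room and the writes are cheaper than a miss.

Our main result is the matching lower bound for read-aware policies. It uses a fixed cyclic sequence of reads on $k+1$ items, and the adversary runs a binary search with the writes alone. The bound survives a lookahead of $o(k)$ distinct items. For fixed $0<w<1$ and $k\ge2$, a lookahead of $g\ge2k$ distinct items gives ratio $1+\Theta(k/g)$, so no bounded lookahead is exact.

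The last row of the table bears on the online algorithm of [5]. That algorithm combines an $\alpha$-competitive read-only algorithm with a $\beta$-competitive single-item algorithm to obtain ratio $\alpha+\beta$. A read-aware policy can solve both subproblems optimally. Hence, with arbitrary read costs, no deterministic way of combining the two solutions improves on the sum at $\alpha=\beta=1$.

## 2. RELATED WORK

Caching with a rental cost per time step is a close relative of rw-caching. Khare and Young [8] proved an additive composition theorem for it, and López-Ortiz and Salinger [10] solved its offline version by interval scheduling. We use the same interval view. The composition argument of [5, 8] gives ratio $2$ for Belady-style policies with equal read costs. We know of no earlier lower bound above $1$ for this class.

Without writes, our Belady-style policies are essentially paging algorithms with perfect next-arrival predictions [11]. For $\ell\le k$ distinct weights, Jiang, Panigrahi, and Sun [7] proved a deterministic lower bound of $\Omega(\ell)$. They and Antoniadis et al. [2] proved a randomized lower bound of $\Omega(\log\ell)$. Bansal et al. [3] gave algorithms with ratios $\ell$ and $O(\log\ell)$. These lower bounds need both unequal weights and unknown future reads, whereas our main lower bound needs neither.

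We borrow from this line of work in two places. Algorithm 1 adds admissions and deposits to the water-filling algorithm of [3], and its analysis follows their potential-function approach. It has ratio $\ell$ for $\ell\ge2$, where composition would give $\ell+1$. Section 6 uses the geometric weights and the averaging over offline schedules found in [7].

Our notion of lookahead is adapted from the strong lookahead of Albers [1]. The constants $\varphi$ and $4/3$ come from a two-by-two game that also governs makespan in scheduling with testing, studied by Dürr et al. [6]. Our task is to make a cache play this game repeatedly, although its decisions interact. The binary search we use is the standard adversary for online learning of thresholds; see Littlestone [9].

## 3. PRELIMINARIES

We use the model of [5, Section 5]. The cache holds $k$ unit-size items from an infinite universe and starts empty. An item enters the cache only when it is read, and it must be in the cache while that read is served. Evictions are free and may occur between any two requests.

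Reading an absent item $i$ costs $c_{\tt read}(i)>0$, and writing a cached item $i$ costs $c_{\tt write}(i)\ge0$. In the *$(1,w)$-problem* these costs are $1$ and $w$ for every item. A *dummy write* is a write to an item that is never read. It costs nothing, and we use it for padding.

DEFINITION 1 (RATIO). *A policy $\mathcal A$ has ratio $c$ if there is a constant $b$ such that $\mathrm E[\mathrm{cost}_{\mathcal A}(\sigma)]\le c\cdot\mathrm{OPT}(\sigma)+b$ for every fixed request sequence $\sigma$.*

### 3.1 Gaps

A *gap* is the interval between two consecutive reads of one item. For a gap $I$, let $r_I$ be the item's read cost and let $x_I$ be the total cost of the writes to the item within $I$. A schedule *keeps* $I$ if the item stays cached throughout. Otherwise it *drops* $I$, and the closing read is a miss.

Call a set of gaps *feasible* if every read lies strictly inside at most $k-1$ of them. The gaps kept by any schedule form a feasible set. Conversely, a feasible set $O$ is realized by evicting each item right after it is read, unless that read opens a gap in $O$. Writing $f$ for the cost of the first reads of all items, we get

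$$\mathrm{OPT}=f+\min_{O\text{ feasible}}\Big(\sum_{I\in O}x_I+\sum_{I\notin O}r_I\Big).\tag{1}$$

### 3.2 Policies

DEFINITION 2 (POLICIES). *A* Belady-style *policy knows the past requests. For every item that will be read again, cached or not, it also knows the position in $\sigma$ of its next read and of the writes to it before that read.*

*A* read-aware *policy knows, in addition, all reads of $\sigma$ and their positions.*

*A policy has* lookahead $g$ *if it also sees the longest stretch of upcoming requests in which at most $g$ distinct items are read. Unless stated otherwise, $g=0$.*

Memory and computation are unrestricted. Both (P1) and (P2) are Belady-style.

For $0<x<1$, let

$$D(x)=\min\{1+x,\,1/x\},\qquad R(x)=\frac1{1-x+x^2}.$$

Let $D_w$ and $R_w$ be the maxima of these functions over the multiples of $w$ in $(0,1)$, or $1$ if there are no such multiples. Then $D_w\le\varphi$, with equality at $w=1/\varphi$, and $R_w\le4/3$, with equality at $w=1/2$. Both bounds are also approached as $w\to0$.

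## 4. A BELADY-STYLE ALGORITHM

One algorithm gives all our Belady-style upper bounds. Group the items into $\ell$ classes by read cost, and let $r_c$ be the read cost of class $c$. Each class collects a credit $y_c$, initially zero, and gives up an item when the credit can pay for a miss. The algorithm has two parameters: a rule for admitting gaps, and a *deposit* $d_I\in[0,r_I]$ for each admitted gap $I$.

**Algorithm 1** Serving a read of item $i$

```
 1: if i is absent and the cache is full then
 2:     raise y_c at unit rate for every class c present in the cache,
            until one of these classes has y_c = r_c
 3:     Evict(c) for that class
 4: load i if necessary, and serve the read
 5: if i is not read again, or its new gap I is not admitted then
 6:     evict i
 7: else
 8:     y_c = y_c + d_I, where c is the class of i
 9:     if y_c >= r_c then Evict(c)

Evict(c): evict the cached item of class c whose next read is furthest,
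          and set y_c = y_c - r_c
```

Note that $0\le y_c\le r_c$ holds between reads.

LEMMA 3. *Let $A$ be the set of admitted gaps and let $O$ be any feasible set. The gaps dropped by* Evict *have total read cost at most*

$$\sum_{I\in A}d_I+\ell\sum_{I\in A\setminus O}(r_I-d_I).$$

PROOF. Consider the currently open gaps of class $c$ that close at position $s$ or later. Let $a_c(s)$ be the number of them that the algorithm has admitted and still holds, and let $o_c(s)$ be the number of them in $O$. Put

$$\beta_c=\max_s\big(a_c(s)-o_c(s)\big),\qquad \Phi=\sum_c\max\{r_c\beta_c-y_c,\,0\}.$$

Taking $s$ large shows that $\beta_c\ge0$. Initially $\Phi=0$. There are four kinds of events.

*A gap closes.* It is the earliest open gap to close, so the new $\beta_c$ is a maximum over some of the old values. Thus $\Phi$ does not increase.

*Credits rise in line 2.* The algorithm holds $k$ open gaps, and $O$ has at most $k-1$. So some class present in the cache has $\beta_c\ge1$. Its term falls at unit rate, and no term rises.

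*Evict$(c)$ is called.* Suppose the dropped gap closes at $e$. Then $a_c(s)$ falls by one for $s\le e$, and it is zero for $s>e$. If $\beta_c\ge1$, then $\beta_c$ falls by one while $y_c$ falls by $r_c$. If $\beta_c=0$, the term stays zero. In both cases $\Phi$ does not increase.

*A gap $I$ opens and any deposit is made.* If $I\in A\setminus O$, then $\Phi$ rises by at most $r_I-d_I$. Otherwise $\beta_c$ does not rise, and neither does $\Phi$.

Since $\Phi\ge0$, the total duration of line 2 is at most $\sum_{I\in A\setminus O}(r_I-d_I)$. Credit is created at rate at most $\ell$ during that time, and otherwise only by deposits. Each call of Evict consumes credit equal to the read cost of the gap it drops. □

THEOREM 4. *If all read costs are $1$, there are Belady-style policies with deterministic ratio $\varphi$ and randomized ratio $4/3$. In the $(1,w)$-problem their ratios are $D_w$ and $R_w$. In particular, they are optimal when $w\ge1$.*

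PROOF. Set all deposits to zero, so that Algorithm 1 is Belady's rule on the admitted gaps. Admit each gap $I$ with probability $p(x_I)$, where $p(0)=1$ and $p(x)=0$ for $x\ge1$. Let $O$ attain (1). By Lemma 3 with $\ell=1$, the cost is at most

$$f+\sum_{I\notin A}1+\sum_{I\in A}x_I+|A\setminus O|.$$

We compare this with (1) gap by gap, writing $x=x_I$ and $p=p(x)$.

- A gap in $O$ contributes $px+1-p$ in expectation, against $x$.
- A gap outside $O$ contributes $1+px$ in expectation, against $1$.

If $x=0$ or $x\ge1$, the contribution is at most that in (1). Now let $0<x<1$.

The deterministic policy admits exactly when $x\le1/\varphi$, that is, when $1+x\le1/x$. Both quotients are then at most $D(x)$.

The randomized policy uses $p=(1-x)R(x)\in[0,1]$. Then $1+px=R(x)$ and $px+1-p=xR(x)$. □

With two or more classes, deposits absorb the writes at no loss in the ratio.

THEOREM 5. *For $\ell\ge2$ distinct read costs and arbitrary write costs, there is a deterministic Belady-style policy with ratio $\ell$.*

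PROOF. Admit $I$ exactly when $x_I<r_I$, and set $d_I=x_I$. Let $O$ attain (1). By Lemma 3, the cost is at most

$$f+\sum_{I\notin A}r_I+\sum_{I\in A}2x_I+\ell\sum_{I\in A\setminus O}(r_I-x_I).$$

A gap outside $A$ contributes $\min\{x_I,r_I\}$. A gap in $A\cap O$ contributes $2x_I\le\ell x_I$. A gap in $A\setminus O$ contributes $\ell r_I-(\ell-2)x_I\le\ell r_I$. Comparing with (1) proves the claim. □

## 5. LOWER BOUNDS FOR EQUAL READ COSTS

In this section we show that Theorem 4 is asymptotically tight for every $w$. We first isolate a repeated game and then realize it in two ways.

Fix $0<w<1$ and a multiple $x\in(0,1)$ of $w$. An *offer* is a gap whose opening read is directly followed by $x/w$ writes to its item. In both constructions, all other writes are dummy writes. A schedule *accepts* an offer if it pays for all its writes. Otherwise it *refuses* the offer, and hence drops it.

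An *$h$-adversary* for a class of policies builds a request sequence from a size parameter $n$ and from one label per offer, either *real* or *decoy*. Whether another offer is made depends only on the earlier labels. For each $n$ the number of offers is bounded, and its minimum over the labelings tends to infinity with $n$. If there are $n_1$ real offers and $n_0$ decoys, we require:

- **(A1)** What the policy knows up to the last write of an offer does not depend on the label of that offer or on later labels.
- **(A2)** Every schedule that refuses $Q$ decoys has at least $n_1+Q$ misses.
- **(A3)** $\mathrm{OPT}\le n_1+xn_0+(n_0+n_1)/h+O(1)$.

Here and below, $O(1)$ denotes a quantity bounded independently of $n$. Condition (A2) says that the space freed by refusing a decoy never saves one of the $n_1$ misses.

LEMMA 6. *Given an $h$-adversary, every deterministic policy in the class has ratio at least $D(x)-3/h$, and every randomized one has ratio at least $R(x)-3/h$.*

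PROOF. By (A2), the policy's cost is at least the sum of the following charges over the offers. The last row gives each offer's share of the term $n_1+xn_0$ in (A3).

| | real | decoy |
|---|---|---|
| charge if accepted | $1+x$ | $x$ |
| charge if refused | $1$ | $1$ |
| share | $1$ | $x$ |

Against a deterministic policy, label an offer real exactly when it is accepted. This is well defined by (A1). Every charge is then at least $1$, and at least $D(x)$ times the share.

Against a randomized policy, label each offer real independently with probability $1-x$. By (A1), the label is independent of the decision to accept. The expected charge is $1$ under either decision, and the expected share is $1-x+x^2=1/R(x)$.

With $\rho=D(x)$ or $\rho=R(x)$ respectively, (A3) gives

$$\mathrm E[\mathrm{OPT}]\le\Big(\frac1\rho+\frac1h\Big)\mathrm E[\mathrm{cost}]+O(1).$$

The expected cost tends to infinity with $n$. So the ratio is at least $(1/\rho+1/h)^{-1}\ge\rho-\rho^2/h$, and $\rho^2\le\varphi^2<3$. □

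### 5.1 Belady-style policies

The first adversary makes offers that close later and later. Once one of them is real, it schedules a burst of reads that only this last offer spans.

THEOREM 7. *In the $(1,w)$-problem with $0<w<1$ and $k\ge2$, every Belady-style policy has ratio at least $D_w-3/(k-1)$ if it is deterministic, and at least $R_w-3/(k-1)$ if it is randomized.*

PROOF. We give a $(k-1)$-adversary that reads $k+1$ items in $n+1$ phases. Each phase has a distinguished item $q$; call the other items $p_1,\dots,p_k$. The phase has three parts:

1. a first pass that reads each $p_i$ once, in some order;
2. a second pass that reads $p_1,\dots,p_k$ in this order;
3. a read of $q$, at a position that we call $t$.

The last phase has no offers. In every other phase, the gaps opened in the second pass are offers until one is labeled real or $k-1$ have been labeled decoys. Let $p_j$ be the item of the real offer, or let $j=k$ if there is none. Then $p_j$ is the distinguished item of the next phase.

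Put $L=(2k+1)(x/w+1)$. For $i\le j$, place the next read of $p_i$ at position $t+iL$. The reads with $i<j$ begin the next phase's first pass, and the read with $i=j$ ends that phase. Place the rest of its first pass, and all of its second pass, strictly between $t+(j-1)L$ and $t+jL$, at spacing $x/w+1$. Use the same spacing in the first phase, and fill unused positions with dummy writes.

While $p_i$ is on offer, the next reads of $p_1,\dots,p_i$ are at $t+L,\dots,t+iL$, whatever its label. The next reads of all other items were fixed by earlier phases. The writes of later offers lie beyond these reads. This proves (A1).

Parts 2 and 3 of a phase read $k+1$ distinct items, so they contain a miss. Each refused decoy causes a further miss, in a first pass. A phase has at most one real offer, so (A2) holds.

Finally, consider the schedule that evicts only $p_j$, right after its second-pass read, in each phase. Take $j=k$ in the last phase. One item is absent at every read, so this schedule is valid. It pays for $k$ first reads, one miss per phase, and $x$ per decoy. There are at most $n_1+n_0/(k-1)+1$ phases, which proves (A3). Now apply Lemma 6 with the best $x$. □

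### 5.2 Read-aware policies

The preceding adversary depends on moving reads. We now fix all reads in advance, in cyclic order.

The idea is to arrange the gaps in rows of length $k$. A schedule that drops one gap per row can move left from row to row, but moving right costs an extra miss. Binary search makes the real offers move left and the decoys move right, although each offer is placed before its label is known.

THEOREM 8. *Consider the $(1,w)$-problem with $0<w<1$. Let $g\ge0$ and $h=\lfloor\log_2(k/(g+1))\rfloor\ge1$. Every read-aware policy with lookahead $g$ has ratio at least $D_w-3/h$ if it is deterministic, and at least $R_w-3/h$ if it is randomized. This holds even when the reads cycle through $k+1$ items.*

PROOF. Make $n+k+1$ reads, cycling through $k+1$ items. Follow every read by exactly $x/w$ writes, which are dummy writes unless the read opens an offer. The positions of the reads are thus fixed.

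For $1\le t\le n$, let gap $t$ run from read $t$ to read $t+k+1$. Read $t$ lies strictly inside those of the gaps $t-k,\dots,t-1$ that exist. Therefore

$$\text{the kept gaps are feasible}\iff\text{every }k\text{ consecutive gaps include a dropped gap.}\tag{2}$$

Put $d=g+1$, so that $2^hd\le k$. The offers come in blocks. In a block with origin $s$, write $(u,v)$ for gap $s+uk+vd$, and call $u$ its row and $v$ its column. Start with $u=0$, $\mathit{lo}=0$ and $\mathit{hi}=2^h$, and repeat the following $h$ times:

- Offer $(u,v)$, where $v=(\mathit{lo}+\mathit{hi})/2$.
- If the offer is a decoy, set $\mathit{lo}=v$.
- If the offer is real, set $\mathit{hi}=v$ and increase $u$ by one.

If the block has $T$ real offers, its *end* is $(T,\mathit{hi})$, and this is the origin of the next block. The first origin is $0$. We start a new block whenever $s+(h+1)k\le n$. Figure 1 shows an example.

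```
column    1    2    3    4      5      6      7    8
row 0     .    .    .  decoy    .    real     .    .
row 1     .    .    .    .    decoy   end
```

**Figure 1: A block for $k=8$ and $g=0$, with labels decoy, real, decoy.**

All offers of a block lie strictly between its origin and its end. Moreover, each offer is at least $d$ gaps after the previous one. After a decoy the column increases. After a real offer we move to a positive column of the next row. The first offer of a block is at least $d$ gaps after its origin.

*Proof of (A1).* During the writes of offer $t$, the lookahead stops before read $t+d$, so it shows no write of a later offer. Each such write also comes after a future read of its own item, so the per-item information does not show it either. The current and earlier offers are determined by earlier labels.

*Proof of (A2).* Fix a block with $T$ real offers. List its origin $(0,0)$, then its refused decoys in order, and then its end $(T,\mathit{hi})$. Along this list the rows never decrease. The columns strictly increase, because each decoy raises $\mathit{lo}$ to its own column and $\mathit{lo}<\mathit{hi}$ always holds.

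Hence at least $(u'-u)k$ gaps lie strictly between consecutive entries $(u,v)$ and $(u',v')$. By (2), at least $u'-u$ of these are dropped. Summing along the list gives $T$ dropped gaps strictly inside the block, in addition to the refused decoys. Summing over the blocks gives (A2).

*Proof of (A3).* Drop the real offers, the block ends, and all gaps after the last block. The real offers of a block lie in rows $0,\dots,T-1$, one per row, in decreasing columns. The first is at most $k$ gaps after the origin, and the end is exactly $k$ gaps after the last. If $T=0$, the end is $2^hd\le k$ gaps after the origin. So (2) is satisfied.

This schedule pays $1$ per real offer, $x$ per decoy, and $1$ per block, plus $O(1)$. Every block has $h$ offers, so (A3) holds. Lemma 6 completes the proof. □

Letting $k\to\infty$ with $g=o(k)$, Theorems 4 and 8 show that the best ratios tend to $D_w$ and $R_w$. This gives the first two rows of the table in Section 1.

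### 5.3 Longer lookahead

A lookahead proportional to $k$ does help, but it never gives the exact optimum.

THEOREM 9. *Consider the $(1,w)$-problem with $0<w<1$, $k\ge2$ and $g\ge2k$. Lookahead $g$ alone permits deterministic ratio $1+k/(g-k)$. Every read-aware policy with lookahead $g$, even a randomized one, has ratio at least $1+w(1-w)k/(12g)$.*

PROOF. For the upper bound, repeatedly empty the cache and serve the whole visible stretch optimally. On each stretch this costs at most $k$ more than OPT pays there. Every stretch but the last reads $g$ distinct items, so OPT pays at least $g-k$ on it. The bound follows.

For the lower bound, put $K=k-1$ and $m=1+\lceil g/(2K)\rceil$. Since $2K\ge k$ and $g\ge2k$, we have $m\le2g/k$. A block uses new groups $G_1,\dots,G_{2m}$ of $K$ items each, and new single items $z_1,\dots,z_{2m-1}$. Its reads are

$$G_1,\ (G_2,z_1,G_1),\ (G_3,z_2,G_2),\ \dots,\ (G_{2m},z_{2m-1},G_{2m-1}),\ G_{2m}.$$

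There are at most $6mK$ reads. Because of $z_j$, a schedule keeps at most $K$ gaps of $G_j\cup G_{j+1}$. Keeping all odd groups is feasible, and so is keeping all even groups.

Write each item of $G_1$ once, right after its first read. With probability $w$ the block is *heavy*, and each item of $G_{2m}$ is written $\lceil1/w\rceil$ times right after its first read. Otherwise these are dummy writes.

Let $a$ be the number of writes to $G_1$ that the policy pays for. Since $(2m-2)K\ge g$, it cannot yet see whether the block is heavy, so $a$ is independent of this event. We measure savings relative to missing every read.

- If the block is not heavy, the even groups save $mK$, and the policy saves at most $mK-wa$.
- If the block is heavy, the odd groups save $mK-wK$. Keeping a gap of $G_{2m}$ saves nothing, and at most $(m-1)K$ gaps of $G_2,\dots,G_{2m-1}$ are kept. So the policy saves at most $(1-w)a+(m-1)K$.

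The policy's expected excess over OPT is therefore at least

$$(1-w)\,wa+w\,(1-w)(K-a)=w(1-w)K.$$

Repeating independent blocks shows that the ratio is at least $1+w(1-w)/(6m)$, which gives the claim. □

## 6. LOWER BOUNDS FOR GENERAL READ COSTS

With unequal read costs, an adversary can make a deterministic policy pay twice for the same space. Whenever the policy evicts an item, the adversary writes to an item of the same cost. The optimum drops only the written item, and bridges the short stretches between such items cheaply.

THEOREM 10. *For arbitrary costs, there is a deterministic read-aware policy with ratio $2$. Conversely, for all $\ell\ge1$ and $\varepsilon>0$, there are a cache size and $\ell$ read costs for which every deterministic read-aware policy has ratio at least $2\ell/(\ell+1)-\varepsilon$. This holds even if $c_{\tt write}(i)=c_{\tt read}(i)$ for every item $i$.*

PROOF. The upper bound is the composition of [5]. Compute an optimal feasible set $O_0$ for the reads alone, and keep a gap $I$ exactly when $I\in O_0$ and $x_I<r_I$. The cost is at most

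$$\Big(f+\sum_{I\notin O_0}r_I\Big)+\sum_I\min\{x_I,r_I\},$$

and by (1) each of the two terms is at most OPT.

For the lower bound, fix an integer $M\ge2$. Class $j\in\{1,\dots,\ell\}$ has $B_j=M^{2j}$ items, each with read and write cost $r_j=M^j$. Let $k=\sum_jB_j-1$.

There are $n$ rounds. Round $t$ reads item $t\bmod B_j$ of class $j$, for $j=1,\dots,\ell$ in order. Each read is followed by one write, which is a dummy write unless we *mark* the read. In that case it is a write to the item just read. The positions of all reads are thus fixed.

We divide the rounds into stages. Suppose a stage starts in round $t$. Choose an item that was absent from the policy's cache at the last read of round $t-1$, or any item if $t=1$. If this item has class $j$, the stage has *type* $j$ and consists of rounds $t,\dots,t+B_j$. Mark the class-$j$ read of round $t$. The policy cannot see this mark before round $t$, so the construction is well defined. Start stages as long as at least $B_\ell+1$ rounds remain.

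Let $N_j$ be the number of stages of type $j$, and let $S=\sum_jN_jr_j$. In such a stage, the absent item causes a miss by round $t+B_j-1$. The marked item causes either a write hit in round $t$ or a miss in round $t+B_j$. So the policy pays at least $2S$.

We now define one offline schedule for each class $i$. There are $k+1$ items, so a read that lies strictly inside a dropped gap meets the feasibility condition. Schedule $i$ first drops every gap opened by a marked read. This costs $S$, avoids all write costs, and covers all rounds strictly inside a stage. It also drops every gap that meets the first round or the last $2B_\ell$ rounds, at cost $O(1)$.

It remains to cover the *junctions*. These are the pairs of rounds $t,t+1$ where $t\le n-2B_\ell$ ends a stage. Scan them in order. If a junction is not covered by the last gap chosen, choose and drop the class-$i$ gap opened in round $t-1$. This gap covers rounds $t,\dots,t+B_i-2$.

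Successive choices are at least $B_i-2\ge B_i/2$ rounds apart, and a stage of type $j$ has at most $2B_j$ rounds. So the stages between two choices either include one of type at least $i$, or have types $j$ satisfying $\sum 4B_j/B_i\ge1$. The chosen gaps therefore cost at most

$$r_i\Big(1+\sum_{j\ge i}N_j+4\sum_{j<i}N_j\frac{B_j}{B_i}\Big)=r_i+\sum_{j\ge i}N_jr_jM^{i-j}+4\sum_{j<i}N_jr_jM^{j-i}.$$

Summed over $i$, this is at most $(1+5/(M-1))S+O(1)$. Taking the best of the $\ell$ schedules gives

$$\mathrm{OPT}\le S+\frac1\ell\Big(1+\frac5{M-1}\Big)S+O(1).$$

Since $S\to\infty$ with $n$, the claim follows for large $M$. □

Finally, we show that Theorem 5 is tight. The construction is a version of the one in [7], where the bound is proved up to a constant factor. We need the exact constant.

THEOREM 11. *For all $\ell\ge2$ and $\varepsilon>0$, there are $\ell$ read costs for which every deterministic Belady-style policy with $k=\ell$ has ratio at least $\ell-\varepsilon$.*

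PROOF. Use items $p_0,\dots,p_\ell$, with read costs $r_0=M$ and $r_j=M^j$ for $j\ge1$. Let $e_i$ be the position of the next read of $p_i$, initially $(n+1)^i$. Unused positions hold dummy writes.

A stage of type $j$ reads $p_0,\dots,p_j$ at positions $e_0,\dots,e_j$. For each $i\le j$, it schedules the next read of $p_i$ at the old $e_j$ plus $(n+1)^i$. This resets $e_{i+1}-e_i$ to $n(n+1)^i$ for $i<j$. If $j<\ell$, it also reduces $e_{j+1}-e_j$ by $(n+1)^j$. Hence $e_0<\dots<e_\ell$ holds throughout $n-1$ stages. After these stages we finish with the pending reads.

The first stage has type $0$. Each later stage has a type $j$ such that $p_j$ was absent at the last read of the previous stage. Consecutive types thus differ. The policy pays at least $S$, the sum of $r_j$ over the stages.

For $1\le i\le\ell$, let schedule $i$ evict $p_0$ just before each read of $p_i$, and evict $p_i$ just after. Apart from $O(1)$, the $\ell$ schedules together pay at most $\sum_{i=1}^j(r_i+r_0)$ per stage of type $j$.

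For a stage of type $1$, move the term $r_0$ to the next stage, which has another type. A stage of type $j\le1$ is then charged at most $r_j$. A stage of type $j\ge2$ is charged at most $r_j+2jr_{j-1}\le(1+2\ell/M)r_j$. Thus

$$\ell\cdot\mathrm{OPT}\le(1+2\ell/M)S+O(1),$$

and the claim follows for large $M$. □

## 7. CONCLUSIONS

With equal read costs, the gap between Belady's rule and the flow-based optimum of [5] comes from missing information about writes. For large caches, a one-line admission filter is the best possible repair in the worst case, and knowing every future read does not improve it. For a fixed write cost in $(0,1)$, getting within $1+\varepsilon$ of the optimum takes a lookahead of $\Theta(k/\varepsilon)$ distinct items when $\varepsilon$ is small.

Our lower bounds concern information, so they do not rule out a simple exact algorithm that inspects the whole sequence. Two further questions remain. We do not know whether the $O(1/\log k)$ term in Theorem 8 has the right order. We also do not know the best randomized read-aware ratio for arbitrary read costs, which lies between $4/3$ and $2$.

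## 8. REFERENCES

[1] S. Albers. On the influence of lookahead in competitive paging algorithms. *Algorithmica*, 18(3):283–305, 1997.

[2] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, and B. Simon. Online metric algorithms with untrusted predictions. In *ICML*, 2020. arXiv:2003.02144.

[3] N. Bansal, C. Coester, R. Kumar, M. Purohit, and E. Vee. Learning-augmented weighted paging. In *SODA*, 2022. arXiv:2011.09076.

[4] L. Belady. A study of replacement algorithms for a virtual-storage computer. *IBM Systems Journal*, 5(2):78–101, 1966.

[5] A. Dasgupta, R. Kumar, and T. Sarlós. Caching with dual costs. In *WWW Companion*, pages 643–652, 2017.

[6] C. Dürr, T. Erlebach, N. Megow, and J. Meißner. An adversarial model for scheduling with testing. *Algorithmica*, 82, 2020. arXiv:1709.02592.

[7] Z. Jiang, D. Panigrahi, and K. Sun. Online algorithms for weighted paging with predictions. In *ICALP*, 2020. arXiv:2006.09509.

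[8] M. Khare and N. E. Young. Caching with rental cost and zapping. arXiv:1208.2724, 2012.

[9] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[10] A. López-Ortiz and A. Salinger. Minimizing cache usage in paging. In *WAOA*, 2012.

[11] T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. In *ICML*, 2018.
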